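\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{algorithmic,algorithm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\cS{\mathcal{S}}
\def\cR{\mathcal{R}}

\begin{document}
\title{On the Gain and the Cost of Data-Driven Regularization\\
in Stochastic Gradient Descent for Linear Ill-Posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-driven regularized stochastic gradient descent adds to the usual update the
gradient of the misfit of a learned model. Existing analyses show that this term
does no harm if its weight decays quickly. We ask whether it can improve the
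convergence rate, and at what cost. We consider linear problems, the
least-squares model, and training data with smoothness index $\nu<\frac12$. With
a constant weight, the mean iterate converges on the span of the training data as
if the index were $1-\nu$, and it diverges for every solution outside a proper
closed subspace. For one training pair we determine the optimal trade-off over
all bounded \textit{a priori} schedules. At noise level $\delta$, the errors
$\cE_V$ on the training sample and $\cE_\cS$ on the source set satisfy
$\cE_V^{4\nu}\cE_\cS^{1-2\nu}\gtrsim\delta^{2\nu}$. Switching the learned term
off once attains this bound, under a condition that covers the Landweber
iteration. In particular, a convergent method can approach the rate
$\delta^{1/2}$ on the training sample but cannot reach it. An example shows that
this barrier can fail with two training pairs.
\end{abstract}

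\section{Introduction}

We consider a system of linear ill-posed equations
\begin{equation}\label{eqn:problem}
  A_ix=y_i^\dag,\quad i=1,\ldots,n,
\end{equation}
where the $A_i:X\to Y$ are bounded operators between real Hilbert spaces, scaled
so that $\|A_i\|\le1$. Stacking the equations with the factor $n^{-1/2}$ gives
$Ax=y^\dag$ with $A:X\to Y^n$. We assume that $A$ is injective and denote the
solution by $x^\dag$. The available data are $y^\delta=y^\dag+\xi$ with
$\|\xi\|\le\delta$.

Suppose that finitely many training pairs $(x^{(l)},Ax^{(l)})$ are also known.
Aspri, Banert, \"Oktem and Scherzer \cite{ABOS} proposed to fit a model $G$ to
such pairs and to add the weighted gradient of its misfit to the Landweber
iteration. Zhou \cite{Zhou} introduced the corresponding variant of stochastic
gradient descent (SGD). We use the model from the experiments in \cite{ABOS}, the
linear least-squares fit of minimal norm. It is given by
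\begin{equation*}
  G=AP,\qquad G_i=A_iP,
\end{equation*}
where $P$ is the orthogonal projection onto $V=\mathrm{span}\{x^{(l)}\}$, and
$N=\dim V\geq1$. The method is stated in Algorithm \ref{alg}. For $n=1$ it is the
data-driven Landweber iteration.

\begin{algorithm}
\caption{Data-driven regularized SGD for problem \eqref{eqn:problem}.\label{alg}}
\begin{algorithmic}[1]
\STATE Set $x_1^\delta=0$.
\FOR{$j=1,\ldots,k$}
\STATE Draw $i_j$ uniformly from $\{1,\ldots,n\}$, independently of the past;
\STATE Set $x_{j+1}^\delta=x_j^\delta-\eta_j\big(A_{i_j}^*(A_{i_j}x_j^\delta-y_{i_j}^\delta)
 +\lambda_jG_{i_j}^*(G_{i_j}x_j^\delta-y_{i_j}^\delta)\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The existing theory treats the learned term as a perturbation. In \cite{ABOS} the
weight $\lambda_j$ is bounded by a multiple of the squared residual, so it is
summable for exact data. In \cite{Zhou} convergence is proved when
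$\sum_j\eta_j\lambda_j<\infty$. For a source index $\nu<\frac12$, that work also
obtains essentially the rate $\delta^{2\nu/(1+2\nu)}$ of standard SGD
\cite{JinLu,JZZ20}. Related schemes, with damping towards a mean of the training
data or in continuous time, are analyzed in \cite{AS,SBG}. These works allow
nonlinear operators. To our knowledge, none proves that the learned term improves
the order of convergence, even when $x^\dag$ is a training sample. Moreover, the
rate analysis in \cite{Zhou} assumes $G=RA$ with a bounded $R$. For $G=AP$ this
forces $V\subset\cR(A^*)$, so the training data must be smoother than the
solutions they are meant to represent.

In this work we take training data that are as rough as the solution. We ask how
much the learned term can gain on $V$, and what the gain costs for other
solutions. Theorem \ref{thm:switch} gives upper and lower error bounds when the
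term is used up to some time and then switched off. It yields convergent methods
whose order on $V$ is strictly better than that of SGD. Theorem \ref{thm:trade}
gives a lower bound on the cost for all schedules, for one training pair or a
decoupled training set. Theorem \ref{thm:fixed} shows, for every $N$, that a
convergent schedule which does not depend on $\delta$ gains no order, except
possibly for finitely many amplitudes. Proposition \ref{prop:pulse} shows that
the restrictions in these two theorems cannot be removed.

Several tools are classical. The resolvent identity in Proposition
\ref{prop:reflect} is the Aronszajn--Krein formula \cite{FL}, and the passage from
resolvents to spectral projections follows the converse results of Neubauer
\cite{Neubauer}. In rank one, the resulting exchange of exponents is familiar from
one-dimensional diffusions, where it occurs when a reflecting boundary is made
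absorbing. The stochastic error is controlled through negative norms, as in
\cite{BBG,JLZ}. Section \ref{sec:lower} uses the positivity of Jacobi matrices
that underlies birth and death chains \cite{KM}, together with an analogue of the
last exit decomposition.

Throughout, $B_i=A_i^*A_i$, $B=A^*A=\frac1n\sum_iB_i$, and $Q_\alpha$ is the
spectral projection of $B$ for $[0,\alpha]$. We write $a\lesssim b$ for $a\le cb$,
and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, the positive
constants $c,c'$ depend only on the $A_i$, on $V$ and on the bound $\lambda$
below. Section \ref{sec:main} states the results, and Sections \ref{sec:rate} and
\ref{sec:lower} prove them. Section \ref{sec:ex} gives examples and Section
\ref{sec:conc} concludes. Auxiliary estimates and two technical proofs are in
Appendix \ref{app}.

\section{Main results and discussions}\label{sec:main}

We make one assumption on the training data and one on the parameters.

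\begin{assumption}[Rough training data]\label{ass:rough}
There are $\nu\in(0,\frac12)$ and $0<c_1\le1\le c_2$ such that
\begin{equation*}
 c_1\alpha^\nu\|v\|\le\|Q_\alpha v\|\le c_2\alpha^\nu\|v\|
 \quad\mbox{for all }v\in V,\ \alpha\in(0,1].
\end{equation*}
\end{assumption}

\begin{assumption}\label{ass:par}
For a fixed $\lambda>0$, the step sizes and weights are deterministic and satisfy
$0<\eta_j\le(1+\lambda)^{-1}$ and $0\le\lambda_j\le\lambda$.
\end{assumption}

Assumption \ref{ass:rough} says that the training data have smoothness index
exactly $\nu$. Section \ref{sec:ex} verifies it for Gaussian samples and for a
step function. Since $\|Q_\alpha A^*\|\le\alpha^{1/2}$, it implies
$V\cap\cR(A^*)=\{0\}$. The associated source set is
\begin{equation*}
 \cS=\{x\in X:\ \|Q_\alpha x\|\le c_2\alpha^\nu\mbox{ for all }\alpha\in(0,1]\}.
\end{equation*}
It contains the unit ball of $V$ and the set $\{B^\nu w:\|w\|\le1\}$. Assumption
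\ref{ass:par} requires no decay or monotonicity, and the parameters may depend on
$\delta$.

We measure time and error by
\begin{equation*}
 t_k=1+\sum_{j=1}^k\eta_j,\qquad
 \cE_k(x^\dag,\delta)=\sup_{\|\xi\|\le\delta}\E[\|x_{k+1}^\delta-x^\dag\|^2]^{\frac12}.
\end{equation*}
The suprema of $\cE_k(\cdot,\delta)$ over the unit ball of $V$ and over $\cS$ are
denoted by $\cE_V$ and $\cE_\cS$. We also use
\begin{equation*}
 \omega(t,x)=\inf_{\psi\in Y^n}\big(\|x-A^*\psi\|+t^{-\frac12}\|\psi\|\big),\qquad
 d(x^\dag)=G^*(y^\dag-Gx^\dag)=PB(I-P)x^\dag.
\end{equation*}
The function $\omega(t,\cdot)$ is a seminorm, and $\omega(t,x)\to0$ as
$t\to\infty$ because $\cR(A^*)$ is dense. The vector $d(x^\dag)$ is the drift that
the learned term exerts at the true solution. The map $d:X\to V$ is onto, because
its adjoint $(I-P)B|_V$ is injective by $V\cap\cR(A^*)=\{0\}$. Hence $d$ vanishes
only on a closed subspace of codimension $N$.

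Finally, we call the splitting \eqref{eqn:problem} \emph{regular} if $B_i=BR_i$
with bounded operators $R_i$. This holds for $n=1$. It also holds if every $B_i$
commutes with $B$, since then $B_i^2\le n^2B^2$. Examples are convolution
equations and mutually orthogonal rows, the latter being the setting of
\cite{JZZ21}. We set
\begin{equation*}
 \beta=1-\nu\ \mbox{ for a regular splitting},\qquad\beta=\tfrac12\ \mbox{ otherwise}.
\end{equation*}

The first result concerns the \emph{switch-off schedule}: $\lambda_j=\lambda$ for
$j\le\ell$, and $\lambda_j=0$ for $j>\ell$.

\begin{theorem}[Convergence rates for the switch-off schedule]\label{thm:switch}
Let Assumptions \ref{ass:rough} and \ref{ass:par} hold, and use the switch-off
schedule with $0\le\ell\le k$. Put $T=t_\ell$ and $t=t_k$. For $x^\dag=v+r$ with
$v\in V$ and $r\in V^\perp$,
\begin{equation}\label{eqn:upper}
 \cE_k(x^\dag,\delta)\lesssim t^{-\nu}\big(T^{\nu-\beta}\|v\|+T^{2\nu}\|r\|\big)
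 +\omega(t,r)+\delta t^{\frac12}.
\end{equation}
Conversely, for every splitting,
\begin{align}
 \cE_k(v,0)&\gtrsim t^{-\nu}T^{2\nu-1}\|v\|,\label{eqn:lower-in}\\
 \cE_k(x^\dag,0)&\geq t^{-\nu}\big(cT^{2\nu}\|d(x^\dag)\|-c'T^\nu\|x^\dag\|\big)
 -\omega(t,x^\dag).\label{eqn:lower-out}
\end{align}
\end{theorem}

Standard SGD is the case $T=1$. For a regular splitting, using the learned term
until time $T$ therefore divides the error on $V$ by $T^{1-2\nu}$ and multiplies
the worst error on $\cS$ by $T^{2\nu}$. Three choices of $T$ are of interest.

\begin{corollary}\label{cor}
Let Assumptions \ref{ass:rough} and \ref{ass:par} hold, with
$\sum_j\eta_j=\infty$ and $\delta\in(0,1]$.
\begin{itemize}
\item[$\rm(i)$] Let $\lambda_j\equiv\lambda$. If $d(x^\dag)\ne0$, then
$\cE_k(x^\dag,0)$ grows at the exact order $t_k^\nu$. If the splitting is regular,
then $\cE_k(v,0)\asymp t_k^{-(1-\nu)}\|v\|$ on $V$, and a suitable stopping index
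gives $\cE_V\lesssim\delta^{\frac{2-2\nu}{3-2\nu}}$.
\item[$\rm(ii)$] Let $1\le\varphi(\delta)\to\infty$ as $\delta\to0$. There are
indices $\ell(\delta)\le k(\delta)$ such that
$\cE_{k(\delta)}(x^\dag,\delta)\to0$ for every $x^\dag\in X$, and
\begin{equation*}
 \cE_V\lesssim\varphi(\delta)\,\delta^{\frac12}\ \mbox{ for a regular splitting},\qquad
 \cE_V\lesssim\varphi(\delta)\,\delta^{\frac{1+2\nu}{3+2\nu}}\ \mbox{ otherwise}.
\end{equation*}
\item[$\rm(iii)$] Let the splitting be regular and
$\delta^{\frac{2-2\nu}{3-2\nu}}\le\varepsilon\le\delta^{\frac{2\nu}{1+2\nu}}$.
There are $\ell\le k$ with $\cE_V\lesssim\varepsilon$ and
$\varepsilon^{4\nu}\cE_\cS^{1-2\nu}\lesssim\delta^{2\nu}$.
\end{itemize}
\end{corollary}

By (i), a constant weight replaces the index $\nu$ by $1-\nu$, so rougher training
samples are recovered faster. The divergence in (i) does not occur for the
truncated singular value decompositions used in the linear experiments of
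\cite{Zhou}, because there $P$ commutes with $B$ and $d\equiv0$. Both exponents in
(ii) exceed $\frac{2\nu}{1+2\nu}$, and they stay above $\frac13$ as $\nu\to0$.

Next we ask whether another schedule can do better. This requires a further
assumption. It is automatic for $N=1$, and it holds for any $N$ if $V$ has a basis
whose spectral measures are mutually singular.

\begin{assumption}[Decoupling]\label{ass:dec}
There is a unit vector $g\in V$ with $PB^jg\in\mathbb{R}g$ for all $j\geq1$.
\end{assumption}

\begin{theorem}[Trade-off for all schedules]\label{thm:trade}
Let Assumptions \ref{ass:rough}--\ref{ass:dec} hold. For $k\geq0$ and
$\delta\in(0,1]$, put $E_1=\cE_k(g,\delta)$ and $E_2=\max(E_1,\cE_k(Bg,\delta))$.
Then
\begin{equation*}
 E_1^{4\nu}E_2^{1-2\nu}\gtrsim\delta^{2\nu}\qquad\mbox{and}\qquad
 E_1\gtrsim\delta^{\frac{2-2\nu}{3-2\nu}}.
\end{equation*}
In particular, if an a priori parameter choice converges for the two solutions $g$
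and $Bg$, then $E_1/\delta^{1/2}\to\infty$ as $\delta\to0$.
\end{theorem}

We have $E_1\le\cE_V$ and $E_2\le\cE_\cS$. Under Assumption \ref{ass:dec} and for a
regular splitting, all three parts of Corollary \ref{cor} are therefore optimal
among all schedules. The limiting rate $\delta^{1/2}$ of convergent methods does
not depend on $\nu$.

The switching index in Corollary \ref{cor}(ii) depends on $\delta$. The third
result shows that such a dependence is in general needed. It covers every fixed
schedule with $\sum_j\eta_j\lambda_j<\infty$, by \cite[Theorem 3.1]{Zhou}.

\begin{theorem}[Fixed schedules]\label{thm:fixed}
Let Assumptions \ref{ass:rough} and \ref{ass:par} hold for sequences independent of
$\delta$, with $\sum_j\eta_j=\infty$. Suppose that, for exact data, the mean
iterate converges to $x^\dag$ for one $x^\dag$ with $d(x^\dag)\ne0$. Then for all
but finitely many $\theta\in[0,1]$, the method with weights $\theta\lambda_j$
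satisfies
\begin{equation}\label{eqn:nogain}
 \inf_k\cE_k(v,\delta)\geq c_\theta\,\delta^{\frac{2\nu}{1+2\nu}}
\end{equation}
for all unit vectors $v\in V$ and all $\delta\in(0,1]$. Here $c_\theta>0$ may
depend on the schedule. Under Assumption \ref{ass:dec}, \eqref{eqn:nogain} holds
for $v=g$ and every $\theta\in[0,1]$.
\end{theorem}

Last, Assumption \ref{ass:dec} and the exceptional amplitudes cannot be dispensed
with.

\begin{prop}\label{prop:pulse}
For each $\nu\in(0,\frac12)$ there are a problem with $n=1$ and $N=2$, a number
$\lambda$, and a fixed schedule with finitely many nonzero weights, such that
Assumptions \ref{ass:rough} and \ref{ass:par} hold and the following is true.
Stopping at $t_k\asymp\delta^{-2/3}$ gives convergence for every $x^\dag\in X$,
and $\cE_V=O(\delta^{2/3})$.
\end{prop}

The proof, in Appendix \ref{app:pulse}, uses four short pulses of the learned
term. They remove the rough part of the error exactly, which is possible because a
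product of positive definite $2\times2$ matrices can equal $-I$.

\section{Convergence rates}\label{sec:rate}

From now on Assumptions \ref{ass:rough} and \ref{ass:par} are in force. Put
$C=PBP$, $H_j=B+\lambda_jC$ and $H=B+\lambda C$. The operator $C$ is invertible on
$V$, and $C^{-1}$ denotes its inverse there. Let
\begin{equation*}
 \Pi_j^k=(I-\eta_kB)\cdots(I-\eta_jB),\qquad
 U_j^k=(I-\eta_kH_k)\cdots(I-\eta_jH_j),
\end{equation*}
where empty products equal $I$. All factors are positive contractions. For exact
data the iterates are written $x_j$. The mean error $\bar e_j=\E[x_j]-x^\dag$
satisfies
\begin{equation}\label{eqn:mean}
 \bar e_{j+1}=(I-\eta_jH_j)\bar e_j+\eta_j\lambda_jd(x^\dag),\qquad\bar e_1=-x^\dag,
\end{equation}
and $\cE_k(x^\dag,\delta)\geq\|\bar e_{k+1}\|$ by Jensen's inequality. The data
noise has the same effect for every schedule; see Appendix \ref{app:noise} for the
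proof.

\begin{lemma}\label{lem:noise}
We have $\cE_k(x^\dag,\delta)\le\cE_k(x^\dag,0)+\delta((1+\lambda)t_k)^{1/2}$. If
$t_k\geq2$, then $\cE_k(x^\dag,\delta)\gtrsim\delta t_k^{1/2}$.
\end{lemma}

\subsection{Estimates on the mean}

Let $Q_\alpha^H$ be the spectral projection of $H$ for $[0,\alpha]$. The gain on
$V$ comes from the following fact.

\begin{prop}\label{prop:reflect}
For $v\in V$ and $\alpha\in(0,1]$,
\begin{equation*}
 \|Q_\alpha^Hv\|\asymp\alpha^{1-\nu}\|v\|\qquad\mbox{and}\qquad
 \lambda\|H^{-\frac12}v\|^2=\langle C^{-1}v,v\rangle.
\end{equation*}
\end{prop}
\begin{proof}
Let $D=C^{1/2}$, and let $M_\alpha=D(B+\alpha)^{-1}D$ act on $V$. From
$(H+\alpha)(B+\alpha)^{-1}D=D(I+\lambda M_\alpha)$ we get
\begin{equation}\label{eqn:krein}
 (H+\alpha)^{-1}D=(B+\alpha)^{-1}D(I+\lambda M_\alpha)^{-1}.
\end{equation}
By Assumption \ref{ass:rough} and Lemma \ref{lem:dyadic},
$\langle(B+\alpha)^{-q}v,v\rangle\asymp\alpha^{2\nu-q}\|v\|^2$ on $V$ for $q=1,2$.
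Thus all eigenvalues of $M_\alpha$ and of $I+\lambda M_\alpha$ are of order
$\alpha^{2\nu-1}$. Then \eqref{eqn:krein} gives
$\|(H+\alpha)^{-1}v\|\asymp\alpha^{-\nu}\|v\|$. For the spectral measure $\mu$ of
$H$ at a unit vector $v\in V$, this reads
\begin{equation*}
 \int\frac{\alpha^2}{(\sigma+\alpha)^2}\,{\rm d}\mu(\sigma)\asymp\alpha^{2-2\nu},
 \qquad\alpha\in(0,1].
\end{equation*}
The integrand is at least $\frac14$ on $[0,\alpha]$, so
$\mu([0,\alpha])\lesssim\alpha^{2-2\nu}$. With this bound, Lemma \ref{lem:dyadic}
gives for $\Lambda\geq1$
\begin{equation*}
 c\alpha^{2-2\nu}\le\mu([0,\Lambda\alpha])+\alpha^2\int_{\sigma>\Lambda\alpha}\sigma^{-2}{\rm d}\mu
 \le\mu([0,\Lambda\alpha])+c'\Lambda^{-2\nu}\alpha^{2-2\nu}.
\end{equation*}
Fixing a large $\Lambda$ and replacing $\alpha$ by $\alpha/\Lambda$ proves the
lower bound. Finally,
$\lambda D(H+\alpha)^{-1}D=\lambda M_\alpha(I+\lambda M_\alpha)^{-1}\to I$ on $V$ as
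$\alpha\to0$. Monotone convergence gives the second assertion.
\end{proof}

Define $p_j(\sigma)=\prod_{i\le j}(1-\eta_i\sigma)$ and
$f_j(\sigma)=(1-p_j(\sigma))/\sigma=\sum_{i\le j}\eta_ip_{i-1}(\sigma)$. On the
spectrum of $H$,
\begin{equation*}
 \max(0,1-t_j\sigma)\le p_j(\sigma)\lesssim e^{-t_j\sigma},\qquad
 0\le f_j(\sigma)\le\min(t_j,\sigma^{-1}).
\end{equation*}
On $\cR(H^{1/2})$ we use the Hilbert norm
$\|x\|_T^2=\|x\|^2+T^{-1}\|H^{-1/2}x\|^2$. Let $T=t_\ell$ and $v\in V$. Proposition
\ref{prop:reflect} and Lemma \ref{lem:dyadic}, with $(p,q)=(0,2)$ and $(1,2)$
respectively, give
\begin{equation}\label{eqn:pf}
 \|p_\ell(H)v\|+T^{\frac12}\|H^{\frac12}p_\ell(H)v\|\lesssim T^{\nu-1}\|v\|,\qquad
 \|f_\ell(H)v\|_T\lesssim T^\nu\|v\|.
\end{equation}
The bounds on $f_\ell$ also give
\begin{equation}\label{eqn:Hf}
 \|Hf_\ell(H)x\|_T\le\sqrt2\|x\|\quad\mbox{for all }x\in X.
\end{equation}

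After the switch the iteration is governed by $B$. The next lemma converts
smoothness with respect to $H$ into smoothness with respect to $B$.

\begin{lemma}\label{lem:transfer}
For $x\in\cR(H^{1/2})$ and $1\le T\le t$, we have
$\omega(t,x)\lesssim(T/t)^\nu\|x\|_T$.
\end{lemma}
\begin{proof}
We have $H=S^*S$ with $S=(A,\sqrt\lambda G)$. By the polar decomposition of $S$,
we can write $x=v+A^*\psi$ with $v\in V$ and $\|\psi\|\le\|H^{-1/2}x\|$. Then
\begin{equation*}
 c_1T^{-\nu}\|v\|\le\|Q_{1/T}v\|\le\|x\|+T^{-\frac12}\|\psi\|\le\sqrt2\|x\|_T.
\end{equation*}
By Lemma \ref{lem:basic}(i),
$\omega(t,x)\lesssim t^{-\nu}\|v\|+t^{-1/2}\|\psi\|\lesssim((T/t)^\nu+(T/t)^{1/2})\|x\|_T$.
\end{proof}

The lower bounds rest on the following estimate.

\begin{lemma}\label{lem:low}
There is a constant $\kappa\in(0,\frac12]$ with the following property. Let
$\ell\le k$, $T=t_\ell$, $t=t_k$ and $v\in V$, and let $h$ be a convex combination
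of $p_0,\ldots,p_\ell$. Then
\begin{equation*}
 \|Q_{\kappa/t}\Pi_{\ell+1}^kh(H)v\|\gtrsim t^{-\nu}T^{2\nu-1}\|v\|.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\|v\|=1$ and let $\mu$ be the spectral measure of $H$ at $v$. Write
$p_j(H)v=v_j-Bf_j(H)v$ with $v_j=v-\lambda Cf_j(H)v\in V$. For $j\le\ell$,
Proposition \ref{prop:reflect} gives
\begin{equation*}
 \langle C^{-1}v,v_j\rangle=\lambda\int\big(\sigma^{-1}-f_j\big){\rm d}\mu
 =\lambda\int\sigma^{-1}p_j\,{\rm d}\mu
 \geq\lambda t_j\,\mu([0,\tfrac1{2t_j}])\gtrsim T^{2\nu-1}.
\end{equation*}
Together with \eqref{eqn:pf}, this shows that $h(H)v=\tilde v-B\phi$ with
$\tilde v\in V$, $\|\tilde v\|\gtrsim T^{2\nu-1}$ and $\|\phi\|\lesssim T^\nu$.
Since $T\le t$,
\begin{equation*}
 \|Q_{\kappa/t}h(H)v\|\geq c(\kappa/t)^\nu T^{2\nu-1}-c'(\kappa/t)T^\nu
 \geq(c\kappa^\nu-c'\kappa)t^{-\nu}T^{2\nu-1}.
\end{equation*}
Choose $\kappa$ small. On the range of $Q_{\kappa/t}$ we have
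$\Pi_{\ell+1}^k\geq1-\kappa$, which completes the proof.
\end{proof}

\subsection{Stochastic error}

The next lemma applies both before and after the switch.

\begin{lemma}\label{lem:sgd}
Let either $K_i=B_i$ and $K=B$, or $K_i=B_i+\lambda PB_iP$ and $K=H$. Let
$u_{l+1}=u$ be deterministic and $u_{j+1}=(I-\eta_jK_{i_j})u_j$ for $j>l$. Then
\begin{gather}
 \|K^{-\frac12}K_ix\|^2\le n\langle K_ix,x\rangle\le n^2\|K^{\frac12}x\|^2
 \quad\mbox{for all }x\in X,\label{eqn:Ki}\\
 \E[\|u_{j+1}\|^2]\le\E[\|u_j\|^2]-\eta_j\E[\|K^{\frac12}u_j\|^2].\label{eqn:energy}
\end{gather}
If $u\in\cR(K^{1/2})$, then for $k\geq l$
\begin{equation}\label{eqn:dual}
 \E[\|K^{-\frac12}u_{k+1}\|^2]+\sum_{j=l+1}^k\eta_j\E[\|u_j\|^2]
 +(1+t_k-t_l)\E[\|u_{k+1}\|^2]\lesssim\|K^{-\frac12}u\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Since $0\le K_i\le nK$, we have
$|\langle K_ix,z\rangle|^2\le n\langle K_ix,x\rangle\|K^{1/2}z\|^2$ for all $z$.
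This gives \eqref{eqn:Ki}. Inequality \eqref{eqn:energy} follows from
$0\le\eta_jK_i\le I$. Expanding the square and using \eqref{eqn:Ki},
\begin{equation*}
 \E[\|K^{-\frac12}u_{j+1}\|^2]\le\E[\|K^{-\frac12}u_j\|^2]-2\eta_j\E[\|u_j\|^2]
 +n\eta_j^2\E[\|K^{\frac12}u_j\|^2].
\end{equation*}
By \eqref{eqn:energy}, the last terms sum to at most $n\|u\|^2$. This bounds the
first two terms in \eqref{eqn:dual}. The third follows because $\E[\|u_j\|^2]$ is
nonincreasing.
\end{proof}

We now bound the iterate at the switching time.

\begin{lemma}\label{lem:switch}
Let the data be exact, $\lambda_j=\lambda$ for $j\le\ell$, and $T=t_\ell$.
\begin{itemize}
\item[$\rm(i)$] If $x^\dag=v\in V$, then
$\E[\|x_{\ell+1}-v\|_T^2]\lesssim T^{-2\beta}\|v\|^2$.
\item[$\rm(ii)$] If $x^\dag=r\in V^\perp$, then
$\E[\|x_{\ell+1}\|_T^2]\lesssim T^{2\nu}\|r\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $K_i=B_i+\lambda PB_iP$.

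(i) Let $\|v\|=1$. Since $G_iv=A_iv$, the sequence $u_j=v-x_j$ is as in Lemma
\ref{lem:sgd} with $l=0$. By Proposition \ref{prop:reflect},
$\|H^{-1/2}v\|\lesssim1$, so \eqref{eqn:dual} proves the case $\beta=\frac12$.

Now let $B_i=BR_i$ and $\beta=1-\nu$. The operator $K_i-HR_i$ maps into $V$.
Hence Proposition \ref{prop:reflect} gives $\|Q_\alpha^HK_i\|\lesssim\alpha^\beta$
for all $\alpha>0$. Put $\varrho_j=\E[\|u_j\|^2]$. Splitting $u_{j+1}$ into its
conditional mean $(I-\eta_jH)u_j$ and the remainder, we obtain
\begin{equation*}
 \E[\|Q_\alpha^Hu_{j+1}\|^2]\le\E[\|Q_\alpha^Hu_j\|^2]+c\eta_j^2\alpha^{2\beta}\varrho_j.
\end{equation*}
By \eqref{eqn:dual}, $\sum_{j\le\ell}\eta_j\varrho_j\lesssim1$. Therefore
\begin{equation}\label{eqn:tail}
 \E[\|Q_\alpha^Hu_j\|^2]\le c_3\alpha^{2\beta}\quad\mbox{for all }j\le\ell+1,\ \alpha>0.
\end{equation}
It follows that $\E[\|H^{1/2}u_j\|^2]\geq\alpha(\varrho_j-c_3\alpha^{2\beta})$.
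Choosing $c_3\alpha^{2\beta}=\varrho_j/2$ in \eqref{eqn:energy} gives
$\varrho_{j+1}\le\varrho_j(1-c\eta_j\varrho_j^{1/(2\beta)})$. Unless
$\varrho_{j+1}=0$, this implies
$\varrho_{j+1}^{-1/(2\beta)}\geq\varrho_j^{-1/(2\beta)}+c'\eta_j$. Thus
$\varrho_{\ell+1}\lesssim T^{-2\beta}$. In $T^{-1}\E[\|H^{-1/2}u_{\ell+1}\|^2]$, the
spectrum above $1/T$ contributes at most $\varrho_{\ell+1}$. The rest contributes
$O(T^{-2\beta})$ by \eqref{eqn:tail} and Lemma \ref{lem:dyadic}, since
$1<2\beta<2$.

(ii) Let $\|r\|=1$. The mean iterate is
$\bar x_j=f_{j-1}(H)(Hr+\lambda d(r))$. By \eqref{eqn:pf} and \eqref{eqn:Hf},
$\|\bar x_{\ell+1}\|_T\lesssim T^\nu$. Also
$\|H^{1/2}\bar x_j\|\le\|H^{1/2}r\|+\lambda\|H^{-1/2}d(r)\|\lesssim1$.

The stochastic gradient at $\bar x_j$ is $K_{i_j}(\bar x_j-r)-\lambda PB_{i_j}r$.
Let $\zeta_j$ be this vector minus its mean. By \eqref{eqn:Ki} and Proposition
\ref{prop:reflect}, $\|H^{-1/2}\zeta_j\|\lesssim1$. Moreover,
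\begin{equation*}
 x_{\ell+1}-\bar x_{\ell+1}=-\sum_{j=1}^\ell\eta_j
 (I-\eta_\ell K_{i_\ell})\cdots(I-\eta_{j+1}K_{i_{j+1}})\zeta_j.
\end{equation*}
Each $\zeta_j$ is centered and depends only on $i_j$, so the summands are
orthogonal in mean square for the norm $\|\cdot\|_T$. Applying \eqref{eqn:dual} to
each of them, conditionally on $i_j$, gives
\begin{equation*}
 \E[\|x_{\ell+1}-\bar x_{\ell+1}\|_T^2]\lesssim
 \sum_{j=1}^\ell\eta_j\Big(\frac1{1+T-t_j}+\frac1T\Big)\le2\ln T+1\lesssim T^{2\nu}.
 \qedhere
\end{equation*}
\end{proof}

\subsection{Error bounds}

\begin{proof}[Proof of Theorem \ref{thm:switch}]
By Lemma \ref{lem:noise} we may take $\delta=0$. By linearity and Lemma
\ref{lem:switch}, $x_{\ell+1}-x^\dag=z-r$ with
\begin{equation*}
 \E[\|z\|_T^2]^{\frac12}\lesssim T^{-\beta}\|v\|+T^\nu\|r\|.
\end{equation*}
After the switch the error follows the recursion of Lemma \ref{lem:sgd} with
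$K=B$. If $t\le2T$, then \eqref{eqn:energy} already gives \eqref{eqn:upper}. If
$t>2T$, we condition on $i_1,\ldots,i_\ell$ and decompose $z-r$ as in the
definition of $\omega$. Applying \eqref{eqn:energy} to one part and
\eqref{eqn:dual} to the other gives
\begin{equation*}
 \cE_k(x^\dag,0)\lesssim\E[\omega(t,z)^2]^{\frac12}+\omega(t,r).
\end{equation*}
Now \eqref{eqn:upper} follows from Lemma \ref{lem:transfer}.

For the lower bounds, \eqref{eqn:mean} gives
\begin{equation*}
 \bar e_{k+1}=\Pi_{\ell+1}^k\big(\lambda f_\ell(H)d(x^\dag)-p_\ell(H)x^\dag\big).
\end{equation*}
Since $d(v)=0$, Lemma \ref{lem:low} proves \eqref{eqn:lower-in}. For general
$x^\dag$ we apply $Q_{\kappa/t}$. The polynomial $f_\ell$ is $T-1$ times a convex
combination of the $p_j$. So the first term has norm at least
$c(T-1)T^{2\nu-1}t^{-\nu}\|d(x^\dag)\|$. Write $p_\ell(H)=I-Hf_\ell(H)$. By Lemmas
\ref{lem:basic}(i) and \ref{lem:transfer} and by \eqref{eqn:Hf}, the second term
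has norm at most $\omega(t,x^\dag)+c'(T/t)^\nu\|x^\dag\|$. Since
$T^{2\nu-1}\|d(x^\dag)\|\le T^\nu\|x^\dag\|$, this proves \eqref{eqn:lower-out}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $\eta_j\le1$, any values $1\le T\le t$ are realized by $t_\ell$ and $t_k$ up
to a factor $2$. For (i), take $\ell=k$, and for noisy data
$t\asymp\delta^{-2/(3-2\nu)}$.

For (ii), take $t\asymp\delta^{-2/(1+\nu+\beta)}$ and
$T\asymp\max(1,t^{1/2}/\varphi)$. Then $T^{2\nu}t^{-\nu}\to0$, so every term of
\eqref{eqn:upper} tends to zero. On $V$ the bound is
$O(\varphi\,\delta^{(\nu+\beta)/(1+\nu+\beta)})$.

For (iii), take $t\asymp(\varepsilon/\delta)^2$ and
$T^{1-2\nu}\asymp\delta^{2\nu}\varepsilon^{-1-2\nu}$. The range of $\varepsilon$
corresponds to $1\le T\le t$. By Lemma \ref{lem:basic}(i),
$\omega(t,r)\lesssim t^{-\nu}$ for $x^\dag\in\cS$. Hence \eqref{eqn:upper} gives
$\cE_V\lesssim\varepsilon$ and $\cE_\cS\lesssim T\varepsilon$, which is the claim.
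\end{proof}

\section{Lower bounds for general schedules}\label{sec:lower}

\subsection{Positivity}\label{ssec:pos}

Let Assumption \ref{ass:dec} hold. The vectors $B^jg$, $j\geq0$, are linearly
independent, because $B$ is injective and $g\notin\cR(B)$. Orthonormalizing
$g,-Bg,B^2g,\ldots$ gives $q_1=g,q_2,\ldots$ with
\begin{equation*}
 Bq_j=-b_{j-1}q_{j-1}+a_jq_j-b_jq_{j+1},\qquad b_0=0,\quad b_j>0,\quad0<a_j<1.
\end{equation*}
On the span of these vectors $Cx=a_1\langle g,x\rangle g$. In this basis the matrix
of $I-\eta_jH_j$ has nonnegative entries, and they are nonincreasing in
$\lambda_j$. We write $x\succeq0$ if $x$ is a finite nonnegative combination of the
$q_j$. Then $0\preceq x\preceq x'$ implies $\|x\|\le\|x'\|$.

For $x=p(B)g$ with a polynomial $p$, define the \emph{mass} $m(x)=p(0)$. The
orthogonal polynomial belonging to $q_j$ has $j-1$ positive zeros and a leading
coefficient of sign $(-1)^{j-1}$. Hence $m(q_j)>0$, and $m(x)\geq0$ whenever
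$x\succeq0$. With $\gamma_j=a_1\eta_j\lambda_j$, we have
\begin{equation}\label{eqn:mass}
 m((I-\eta_jB)x)=m(x),\qquad m((I-\eta_jH_j)x)=m(x)-\gamma_j\langle g,x\rangle.
\end{equation}

\subsection{The trade-off}

Fix $k$, put $t=t_k$, and define
\begin{equation*}
 w_j=\sum_{i\le j}\gamma_iU_{i+1}^jg,\qquad\Gamma=m(w_k)\geq0.
\end{equation*}
The number $\Gamma$ measures the total action of the learned term. The first lemma
shows that a large $\Gamma$ spoils the reconstruction of $Bg$. The second shows
that a small $\Gamma$ limits the gain at $g$.

\begin{lemma}\label{lem:cost}
We have $\Gamma\lesssim1+t^\nu\cE_k(Bg,0)$.
\end{lemma}
\begin{proof}
The adjoint $(U_1^j)^*$ is the product of the same factors in reverse order.
Applying \eqref{eqn:mass} to these factors one at a time gives
\begin{equation*}
 0\le m((U_1^j)^*g)=1-\sum_{i\le j}\gamma_i\langle g,(U_{i+1}^j)^*g\rangle
 =1-\langle g,w_j\rangle.
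\end{equation*}
Now $w_j=(I-\eta_jB)w_{j-1}+\gamma_j(1-\langle g,w_{j-1}\rangle)g$. So $w_k$ is a
nonnegative combination of the vectors $\Pi_{j+1}^kg$, with coefficients summing
to $\Gamma$. Each $\Pi_{j+1}^k$ is at least $\frac12$ on the range of $Q_{1/(2t)}$.
Hence
\begin{equation*}
 \|w_k\|\geq\tfrac12\Gamma\|Q_{1/(2t)}g\|\gtrsim\Gamma t^{-\nu}.
\end{equation*}
For $x^\dag=Bg=a_1q_1-b_1q_2$ we have $d(x^\dag)=b_1^2g$, and \eqref{eqn:mean} gives
$\bar e_{k+1}=-U_1^kBg+(b_1^2/a_1)w_k$. For $i=1,2$ we have
$0\preceq U_1^kq_i\preceq\Pi_1^kq_i$ and $\|\Pi_1^kq_i\|\lesssim\|\Pi_1^kg\|$. By
Lemma \ref{lem:basic}(ii), $\|U_1^kBg\|\lesssim t^{-\nu}$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:gain}
We have $\|U_1^kg\|\gtrsim t^{\nu-1}$ and
$\|U_1^kg\|\gtrsim t^{-\nu}(1+\Gamma)^{-\frac{1-2\nu}{2\nu}}$.
\end{lemma}
\begin{proof}
Let $\ell\le k$, $T=t_\ell$ and $z=p_\ell(H)g$. Raising the first $\ell$ weights to
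$\lambda$ can only decrease the coefficients, so
$0\preceq U_{\ell+1}^kz\preceq U_1^kg$. For $\ell=k$, Lemma \ref{lem:low} gives the
first bound.

For general $\ell$, we telescope $\Delta=\Pi_{\ell+1}^kz-U_{\ell+1}^kz$ in two ways:
\begin{equation*}
 \Delta=\sum_{j=\ell+1}^k\gamma_j\langle g,U_{\ell+1}^{j-1}z\rangle\,\Pi_{j+1}^kg
 =\sum_{j=\ell+1}^k\gamma_j\langle g,\Pi_{\ell+1}^{j-1}z\rangle\,U_{j+1}^kg.
\end{equation*}
All coefficients are nonnegative. The first form gives
$\|Q_\alpha\Delta\|\le m(\Delta)\|Q_\alpha g\|$. The second gives
$m(\Delta)\le\Gamma\max_j\langle g,\Pi_{\ell+1}^{j-1}z\rangle$. By the definition of
$\omega$,
\begin{equation*}
 |\langle g,x\rangle|\le\omega(T,g)\max\big(\|x\|,T^{\frac12}\|Ax\|\big)
 \quad\mbox{for all }x\in X.
\end{equation*}
For $x=\Pi_{\ell+1}^{j-1}z$ we have $\|x\|\le\|z\|$ and $\|Ax\|\le\|H^{1/2}z\|$. Thus
\eqref{eqn:pf} and $\omega(T,g)\lesssim T^{-\nu}$ yield
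$m(\Delta)\lesssim\Gamma/T$. Together with Lemma \ref{lem:low}, this shows
\begin{equation}\label{eqn:exit}
 \|U_1^kg\|\geq\|Q_{\kappa/t}\Pi_{\ell+1}^kz\|-\|Q_{\kappa/t}\Delta\|
 \geq t^{-\nu}T^{-1}\big(cT^{2\nu}-c'\Gamma\big).
\end{equation}
Define $T_*$ by $T_*^{2\nu}=1+2c'\Gamma/c$. If $t\le T_*$, the first bound implies
the second. Otherwise let $\ell$ be the first index with $t_\ell\geq T_*$. Then
$T\le2T_*$, and \eqref{eqn:exit} gives $\|U_1^kg\|\gtrsim t^{-\nu}T_*^{2\nu-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trade}]
Since $E_1\geq\|U_1^kg\|$, Lemmas \ref{lem:cost} and \ref{lem:gain} give
\begin{equation*}
 (t^\nu E_1)^{2\nu}(1+t^\nu E_2)^{1-2\nu}\gtrsim1.
\end{equation*}
As $E_1\le E_2$, this forces $t^\nu E_2\gtrsim1$. Hence
$E_1^{2\nu}E_2^{1-2\nu}\gtrsim t^{-\nu}$. Next, $E_1\gtrsim t^{\nu-1}$ by Lemma
\ref{lem:gain}. We also have $E_1\gtrsim\delta t^{1/2}$. For $t\geq2$ this is Lemma
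\ref{lem:noise}, and for $t<2$ it follows from the previous bound and
$\delta\le1$. Multiplying by $E_1^{2\nu}\gtrsim\delta^{2\nu}t^\nu$ proves the first
inequality. The second follows from
$\max(t^{\nu-1},\delta t^{1/2})\geq\delta^{(2-2\nu)/(3-2\nu)}$. If $E_2\to0$, the
first inequality gives $E_1/\delta^{1/2}\to\infty$.
\end{proof}

\subsection{Fixed schedules}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
In this proof the constants may also depend on the schedule and on $x^\dag$.

\emph{Step 1: convergence makes the weights small.} Let $d=d(x^\dag)$ and
$d_j=d-C\bar e_j\in V$, so that $d_j\to d\ne0$. By \eqref{eqn:mean},
\begin{equation*}
 \bar e_{k+1}=-\Pi_1^kx^\dag+\sum_{j\le k}\eta_j\lambda_j\Pi_{j+1}^kd_j.
\end{equation*}
By Lemma \ref{lem:basic}(ii) there is $j_0$ such that
$\langle\Pi d_j,d\rangle\gtrsim\tau^{-2\nu}$ for all $j\geq j_0$ and all $\Pi,\tau$
as in that lemma. For fixed $j$, $\Pi_j^k\to0$ strongly. Hence
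$z_k=\sum_{j=j_0}^k\eta_j\lambda_j\Pi_{j+1}^kd_j\to0$. Pairing $z_k$ with $d$ and
with $\Pi_1^kd$ gives
\begin{equation}\label{eqn:small}
 \sum_{j=j_0}^k\frac{\eta_j\lambda_j}{(1+t_k-t_j)^{2\nu}}\to0,\qquad
 \sum_{j=j_0}^k\eta_j\lambda_j\lesssim t_k^\nu.
\end{equation}
Summing the second bound over dyadic ranges of $t_j$ shows that
$\sum_j\eta_j\lambda_jt_{j-1}^{-2\nu}<\infty$.

\emph{Step 2: a holomorphic limit.} Complexify $X$. For $|\theta|\le2$, let
$U_1^k(\theta)$ be the product formed with the weights $\theta\lambda_j$. Then
\begin{equation}\label{eqn:volterra}
 U_1^k(\theta)=\Pi_1^k-\theta\sum_{j\le k}\eta_j\lambda_j\Pi_{j+1}^kCU_1^{j-1}(\theta).
\end{equation}
Put $\rho_k=t_k^{2\nu}\sup_{|\theta|\le2}\|PU_1^k(\theta)P\|$. Lemma
\ref{lem:basic}(ii) and $t_k^{2\nu}\le(1+t_k-t_j)^{2\nu}+t_{j-1}^{2\nu}$ give
\begin{equation*}
 \rho_k\le c+c\sum_{j\le k}\eta_j\lambda_j
 \big(t_{j-1}^{-2\nu}+(1+t_k-t_j)^{-2\nu}\big)\rho_{j-1}.
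\end{equation*}
By Step 1 there is $j_1$ such that the coefficients of the $\rho_{j-1}$ with
$j\geq j_1$ sum to at most $\frac12$, for every $k$. The terms with $j<j_1$ are
bounded. By induction, $\sup_k\rho_k<\infty$. Consequently
$\sum_j\eta_j\lambda_j\sup_\theta\|CU_1^{j-1}(\theta)P\|<\infty$, and the
polynomials
\begin{equation*}
 W_k(\theta)=\Big(I-\theta\sum_{j\le k}\eta_j\lambda_jCU_1^{j-1}(\theta)\Big)\Big|_V
\end{equation*}
converge uniformly to a function $W(\theta)$ that is holomorphic for $|\theta|<2$.
Since $W(0)=I$, the determinant of $W$ has only finitely many zeros in $[0,1]$.

\emph{Step 3: the lower bound.} Let $\theta\in[0,1]$, and let $v\in V$ be a unit
vector with $W(\theta)v\ne0$. On the range of $Q_\alpha$ we have
$\|\Pi_j^k-I\|\le\alpha t_k$. So \eqref{eqn:volterra} and Assumption
\ref{ass:rough} imply
\begin{equation*}
 \|Q_\alpha U_1^k(\theta)v\|\geq\alpha^\nu\big(c_1\|W_k(\theta)v\|-c\alpha t_k\big).
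\end{equation*}
Taking $\alpha$ to be a small multiple of $1/t_k$ gives
$\|U_1^k(\theta)v\|\geq c_\theta t_k^{-\nu}$ for large $k$. This extends to all $k$
because the norm is nonincreasing in $k$. The bound is uniform in $v$ if
$W(\theta)$ is invertible. Now \eqref{eqn:nogain} follows from Lemma
\ref{lem:noise} and $\max(t^{-\nu},\delta t^{1/2})\geq\delta^{2\nu/(1+2\nu)}$.

\emph{Step 4: the decoupled case.} Under Assumption \ref{ass:dec},
$W_k(\theta)g=m(U_1^k(\theta)g)\,g$ by \eqref{eqn:mass}. The matrices in Section
\ref{ssec:pos} stay nonnegative for $0\le\theta<\theta_1=\min(2,1/a_1)$, and
$\theta_1>1$. So $\langle W(\theta)g,g\rangle$ is nonnegative and nonincreasing on
$[0,\theta_1)$. A zero in $[0,1]$ would make this analytic function vanish on an
interval, which contradicts $W(0)=I$. Hence Step 3 applies to $g$ for every
$\theta\in[0,1]$.
\end{proof}

\section{Examples}\label{sec:ex}

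\subsection{Random training data}\label{ssec:gauss}

Let $B$ have an orthonormal eigenbasis $\phi_j$ with eigenvalues of order
$j^{-2b}$. Let $0<q<b$, and draw
\begin{equation*}
 x^{(l)}=\sum_{j\geq1}j^{-q-\frac12}\zeta_{jl}\phi_j,\quad l=1,\ldots,N,
\end{equation*}
with independent standard normal $\zeta_{jl}$. Put
$\zeta_j=(\zeta_{jl})_l\in\mathbb{R}^N$. By the strong law of large numbers and
summation by parts,
\begin{equation*}
 J^{2q}\sum_{j\geq J}j^{-2q-1}\zeta_j\zeta_j^{\top}\to(2q)^{-1}I
 \quad\mbox{almost surely as }J\to\infty.
\end{equation*}
So Assumption \ref{ass:rough} holds almost surely, with $\nu=q/(2b)$. A further
independent sample $x^\dag$ satisfies $d(x^\dag)\ne0$ almost surely. By Corollary
\ref{cor}(i), the method with a constant weight then diverges on exact data. This
happens for every $N$, although $x^\dag$ has the same distribution as the training
data.

\subsection{Numerical differentiation}

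Let $n=1$ and $(Ax)(s)=\int_0^sx$ on $L^2(0,1)$. The singular values are
$s_j=((j-\frac12)\pi)^{-1}$, with right singular functions $\sqrt2\cos(s/s_j)$.
Take the indicator function of $(0,\frac12)$ as the only training sample. Its
coefficients are $\pm s_j$, so Assumptions \ref{ass:rough} and \ref{ass:dec} hold
with $\nu=\frac14$. With constant step size, the results read as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Weights & Error on the training sample & Other solutions\\
\hline
zero, or any fixed convergent schedule & no better than $\delta^{1/3}$ & convergence\\
switch-off depending on $\delta$ & arbitrarily close to $\delta^{1/2}$ & convergence\\
constant & $\delta^{3/5}$ & growth $k^{1/4}$ if $d(x^\dag)\neq0$\\
\hline
\end{tabular}
\end{center}
The optimal trade-off curve is $\cE_V^2\cE_\cS\asymp\delta$.

\section{Concluding remarks}\label{sec:conc}

We have shown that the learned term can improve the order of convergence on the
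span of rough training data. For decoupled training data and a regular splitting,
we have determined the exact cost of this gain for other solutions.

The lower bounds concern Algorithm \ref{alg}, and not the information in the
training data. Indeed, start standard SGD at the least-squares solution
$G^\dagger y^\delta\in V$. For $x^\dag\in V$ the initial error is $O(\delta)$, and
the error at time $t$ is $O(\delta t^{1/2})$. Any choice $t\to\infty$ with
$\delta^2t\to0$ gives a convergent method. This supports the suggestion in
\cite[Section 6]{Zhou} to use training data for the initial guess.

Several questions remain open. For splittings that are not regular, our upper and
lower bounds on $V$ do not match. Proposition \ref{prop:pulse} uses a specially
constructed training set, and we do not know whether the barrier $\delta^{1/2}$
holds for typical training sets with $N\geq2$. Nonlinear problems and
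\textit{a posteriori} parameter choices are not treated here.

\appendix
\section{Auxiliary estimates}\label{app}

\subsection{Spectral estimates}

\begin{lemma}\label{lem:dyadic}
Let $\mu$ be a measure on $[0,\infty)$ with $\mu([0,\alpha])\le\rho\alpha^a$ for all
$\alpha>0$, and let $0\le p<a<q$. Then for all $\tau>0$
\begin{equation*}
 \int\min\big((\tau\sigma)^{-p},(\tau\sigma)^{-q}\big){\rm d}\mu(\sigma)
 \le c_{a,p,q}\,\rho\,\tau^{-a}.
\end{equation*}
\end{lemma}
\begin{proof}
The interval $(2^{i-1}/\tau,2^i/\tau]$ contributes at most
$2^q\rho\tau^{-a}\min(2^{i(a-p)},2^{i(a-q)})$. Sum over $i\in\mathbb{Z}$.
\end{proof}

\begin{lemma}\label{lem:basic}
$\rm(i)$ For $t\geq1$ we have $\|Q_{1/t}x\|\le\omega(t,x)$ for all $x\in X$, and
$\omega(t,x)\lesssim t^{-\nu}$ for $x\in\cS$.

$\rm(ii)$ Let $\Pi$ be a finite product of factors $I-\eta B$ with $\eta\in(0,1]$,
and let $\tau-1$ be the sum of these $\eta$. Then for $v,v'\in V$
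\begin{equation*}
 \langle\Pi v,v\rangle\asymp\tau^{-2\nu}\|v\|^2,\qquad
 |\langle\Pi v,v'\rangle|\lesssim\tau^{-2\nu}\|v\|\|v'\|,\qquad
 \|\Pi v\|\asymp\tau^{-\nu}\|v\|.
\end{equation*}
\end{lemma}
\begin{proof}
(i) The first bound follows from $\|Q_{1/t}A^*\|\le t^{-1/2}$. For the second, take
$\psi$ of minimal norm with $A^*\psi=(I-Q_{1/t})x$, and bound $t^{-1}\|\psi\|^2$ by
Lemma \ref{lem:dyadic} with $(p,q)=(0,1)$.

(ii) We have $\Pi=\pi(B)$ with
$\max(0,1-\tau\sigma)\le\pi(\sigma)\le e^{1-\tau\sigma}$ on $[0,1]$. Assumption
\ref{ass:rough} and Lemma \ref{lem:dyadic} give the first estimate. The second
follows by the Cauchy--Schwarz inequality, and the third by applying the first to
$\Pi^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:noise}}\label{app:noise}

Let $u_j=x_j^\delta-x_j$, $S_j=(A_{i_j},\sqrt{\lambda_j}G_{i_j})$ and
$\hat\xi_j=(\xi_{i_j},\sqrt{\lambda_j}\xi_{i_j})$, where
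$\xi_i=y_i^\delta-y_i^\dag$. Then $u_{j+1}=u_j-\eta_jS_j^*(S_ju_j-\hat\xi_j)$ and
$\eta_j\|S_j\|^2\le1$. Hence
\begin{equation*}
 \|u_{j+1}\|^2\le\|u_j\|^2-2\eta_j\langle S_ju_j,S_ju_j-\hat\xi_j\rangle
 +\eta_j\|S_ju_j-\hat\xi_j\|^2\le\|u_j\|^2+\eta_j\|\hat\xi_j\|^2.
\end{equation*}
Since $\E[\|\hat\xi_j\|^2]\le(1+\lambda)\delta^2$, the upper bound follows.

For the lower bound, fix $\Lambda$ with $c_1\Lambda^\nu>c_2$. By Assumption
\ref{ass:rough}, $Q_\alpha\ne Q_{\alpha/\Lambda}$ for all $\alpha\le1$. Put $t=t_k$,
$\alpha=1/(2t)$ and $\rho=\Lambda^{-2N-1}$. The range of $Q_\alpha-Q_{\rho\alpha}$
has dimension at least $2N+1$, so it contains a unit vector $h$ with $Ph=PBh=0$.
Then $H_jh=Bh$, and for $j\le k$
\begin{equation*}
 \|U_1^jh-h\|\le\sum_{i\le j}\eta_i\|Bh\|\le\tfrac12.
\end{equation*}
Thus $\|AU_1^jh\|^2\geq\rho\alpha\langle U_1^jh,h\rangle^2\geq\rho\alpha/4$. For
$t\geq2$ this gives
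\begin{equation*}
 \|U_1^kh\|^2\le1-\sum_{j\le k}\eta_j\|AU_1^{j-1}h\|^2\le1-\frac\rho{16}.
\end{equation*}
Since $d(h)=0$, the mean iterate for the data $Ah$ is $h-U_1^kh$, and its norm is
at least $\rho/32$. Also $\|Ah\|\le(2t)^{-1/2}$. The mean iterate is linear in the
data, so one of the two noises $\xi=\pm\delta Ah/\|Ah\|$ produces an error of at
least $\rho\delta(2t)^{1/2}/32$. \qed

\subsection{Proof of Proposition \ref{prop:pulse}}\label{app:pulse}

We use Ballantine's theorem \cite{Ballantine}: every real square matrix with
positive determinant is a product of five real symmetric positive definite
matrices.

\emph{Step 1: a stable zero.} For symmetric positive definite $2\times2$ matrices
$Z=(Z_1,\ldots,Z_5)$, let $\Phi(Z)=Z_4Z_3Z_2Z_1+Z_5$. Ballantine's theorem, applied
to $-I$, gives a zero of $\Phi$. We claim that the derivative of $\Phi$ is onto at
this zero. Varying $Z_5$ gives all symmetric matrices. Varying $Z_1$ gives a
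nonsymmetric one, unless $Z_4Z_3Z_2=-Z_5Z_1^{-1}$ is a multiple of $I$. Such a
multiple would be negative, which is impossible because $Z_3Z_2$ has positive
eigenvalues.

So $\Phi$ has a continuous right inverse $\Psi$ on a closed ball
$\mathcal{B}\subset\mathbb{R}^{2\times2}$ around $0$. Let $\tilde\Phi$ be continuous
and sufficiently close to $\Phi$, uniformly on the compact set $\Psi(\mathcal{B})$.
Then $M\mapsto M-\tilde\Phi(\Psi(M))$ maps $\mathcal{B}$ into itself. By Brouwer's
theorem, $\tilde\Phi$ has a zero. All limits below are uniform in
$Z\in\Psi(\mathcal{B})$.

\emph{Step 2: the problem and the schedule.} For small $s>0$, put
\begin{equation*}
 (\sigma_l)=(1,s^5,s^{10},s^{14},s^{16}),\quad
 (\mu_l)=(s^6,s^5,s^4,s^3,s^3),\quad
 (\tau_j)=(s^{-1},s^{-6},s^{-11},s^{-15}).
\end{equation*}
By Section \ref{ssec:gauss}, there are an operator $B'$ on a space $X'$ and a plane
$V'\subset X'$ satisfying Assumption \ref{ass:rough}. Let $J':\mathbb{R}^2\to V'$ be
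an isometry. On $X=(\mathbb{R}^2)^5\oplus X'$ and for small $\epsilon>0$, define
\begin{equation*}
 B=\mathrm{diag}(\sigma_1I,\ldots,\sigma_5I,\epsilon B'),\qquad
 Jz=\Big(\big((\mu_lZ_l)^{\frac12}z\big)_{l=1}^5,\
 J'\big(I-\textstyle\sum_l\mu_lZ_l\big)^{\frac12}z\Big).
\end{equation*}
Then $J$ is an isometry. Let $A=B^{1/2}$ and $V=\cR(J)$, so that $P=JJ^*$.
Assumption \ref{ass:rough} holds, because only the last block matters for
$\alpha<\sigma_5$.

Take $\eta_i=(1+\lambda)^{-1}$. The schedule has four rounds. Round $j$ consists of
$\lfloor\lambda\tau_j\rfloor$ steps with weight $0$, followed by a pulse of $L$
steps with weight $\lambda$. All later weights are zero. If the last round ends at
step $\ell$, then
\begin{equation}\label{eqn:W}
 U_1^\ell J=JW-B\sum_{i\le\ell}\eta_iU_1^{i-1}J,\qquad
 W=I-\sum_{i\le\ell}\eta_i\lambda_iJ^*CU_1^{i-1}J.
\end{equation}
The $2\times2$ matrix $W$ depends continuously on $Z$. We shall arrange that $W=0$.

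\emph{Step 3: the limit of short pulses.} Let $\lambda\to\infty$, then
$L\to\infty$, and then $\epsilon\to0$. In the first limit, the two parts of round
$j$ tend to $e^{-\tau_jB}$ and $(I-C)^L$. A pulse that starts from the state $x$
subtracts $J^*(I-(I-C)^L)x$ from $W$. In the second limit, $(I-C)^L\to I-P$.

After all three limits, let $W_j$ be the value of $W$ after round $j$. Write the
state after that round as $JW_j-\big(((\mu_lZ_l)^{1/2}F_{l,j})_l,0\big)$. The first
part of a round changes only the $F_{l,j}$, and the pulse changes only $W_j$. This
gives $W_0=I$, $F_{l,0}=0$ and
\begin{equation*}
 F_{l,j}=e^{-\tau_j\sigma_l}F_{l,j-1}+(1-e^{-\tau_j\sigma_l})W_{j-1},\qquad
 W_j=\sum_{l=1}^5\mu_lZ_lF_{l,j}.
\end{equation*}
If $l\le j$, then $\tau_j\sigma_l\geq1/s$, so $F_{l,j}=W_{j-1}+O(e^{-1/s})$. If
$l>j$, then $\tau_j\sigma_l\le s$. In that case $F_{l,j}=\sigma_l\tau_1(I+O(s))$,
provided that $\tau_iW_{i-1}=O(1)$ for $2\le i\le j$. For $l=2,3,4,5$, the numbers
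$\mu_l\sigma_l\tau_1$ equal $s^9,s^{13},s^{16},s^{18}$. We obtain successively
\begin{align*}
 W_1&=s^6(Z_1+O(s)),& W_2&=s^{11}(Z_2Z_1+O(s)),\\
 W_3&=s^{15}(Z_3Z_2Z_1+O(s)),& W_4&=s^{18}(\Phi(Z)+O(s)),
\end{align*}
and each formula verifies the proviso for the next one.

\emph{Step 4: conclusion.} Choose $s$ small, then $\epsilon$ small, then $L$ large,
and then $\lambda$ large. Then $s^{-18}W$ is as close to $\Phi$ as Step 1 requires,
so $W=0$ for some $Z$. By \eqref{eqn:W}, $U_1^\ell V\subset\cR(B)$. The remaining
steps are Landweber steps, so $\|U_1^kv\|=O(t_k^{-1})\|v\|$ on $V$, and the iterates
converge for all exact data. Lemma \ref{lem:noise} with $t_k\asymp\delta^{-2/3}$
completes the proof. \qed

\end{document}
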